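# Latent Safety Filters in Two Dimensions: How Much a Certified Encoder Can Discard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier verified on a lossy representation transfers to the physical state up to two margins, one for the latent-model error and one for the fiber defect. We ask how small the representation can be when both margins are at most $\epsilon$ and the barrier tracks true safety within $\epsilon$. We consider smooth control-affine plants with an open convex input set and a compact safe set with a strict barrier. We assume that equilibria on the boundary of the safe set have independent inputs and controllable linearizations. For every $\epsilon>0$, two latent coordinates then suffice for any number of states and inputs, unless the state dimension is three. The encoder and the policy are smooth and memoryless. The single integrator shows that this is sharp. In dimension at least two it needs two coordinates, an exact certificate for a ball needs the full state, and in dimension three a safe set of genus two admits no compression at small $\epsilon$. Compression has a cost that neither margin records. For the integrator on a ball, it forces a feedback gain of at least the inward speed divided by $\epsilon$.

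## I. Introduction

Latent safety filters decide whether an input is safe from a representation of the state [1]. Lutkus et al. carry a latent barrier back to the plant with a margin proportional to the latent-model error [2]. Mootz, Nili Ahmadabadi and Akhavian add a second margin, the fiber defect, which measures how far safety can drop among states that share a representation [3]. They bound it when the discarded dynamics contract and, in the linear case, tie its finiteness to detectability. Later work measures the conservatism of an encoder from labeled transitions [4].

These results evaluate a given encoder and do not say how lossy an encoder can be. Keeping the safety function, its derivative and the $m$ components of a safe feedback gives a representation of dimension $m+2$. We ask whether small margins require a dimension that grows with the plant.

The closest results suggest that they do. For linear plants and encoders, Lutkus, Lindemann and Tu require detectability, so every unstable mode must remain visible [5]. Kvalheim and Sontag show that a continuous bottleneck below the dimension of the data cannot reconstruct it with arbitrarily small uniform error [6]. Kvalheim and Koditschek [7] and de Sa and Ames [8] obstruct safe feedback through the Euler characteristic of the safe set.

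However, a filter need not reconstruct the state or approximate a given feedback, and its certified set need not have the topology of the safe set. We use both freedoms. Small handles remove the topological obstruction, and corrugations of the boundary then let a single scalar select the input. The corrugations are inspired by Gromov's convex integration [9] and Thurston's transverse triangulations [10], and the handle by the wrinkles of Eliashberg and Mishachev [11]. We prove the versions we need. The paper makes three contributions.

- We show that two latent coordinates carry a certificate with arbitrarily small margins, in every state dimension except three, when boundary equilibria have independent inputs and controllable linearizations (Theorem 1).
- We show that the number two, the positive tolerance and the exception in dimension three are all necessary (Proposition 1). Controllability cannot be weakened to stabilizability (Section V).
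- For the single integrator on a ball, we bound from below the gain that any compression requires (Proposition 2).

## II. Problem Setup

We consider the plant
$$\dot x=f(x,u)=f_0(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subseteq\mathbb R^m,$$
with $f_0$ and $G$ smooth and $U$ open and convex. True safety is a smooth function $h$, and the safe set $S=\{h\ge0\}$ is nonempty.

An input $u$ is *inward* for a function $g$ at $x$ if $\nabla g(x)\cdot f(x,u)>0$. A smooth $g$ is a *strict barrier* if $\{g\ge0\}$ is compact and every zero of $g$ has an inward input in $U$. A partition of unity then gives a smooth feedback that is inward on $\{g=0\}$ [12]. We make two assumptions.

**(A1)** $h$ is a strict barrier.

**(A2)** If $h(x)=0$, $u\in U$ and $f(x,u)=0$, then $G(x)$ has full column rank and $(\partial_xf(x,u),G(x))$ is controllable.

### A. Filters, margins and tolerance

A latent design consists of a $C^1$ encoder $E:\mathbb R^n\to\mathbb R^{n_z}$, a locally Lipschitz policy $\pi:\mathbb R^{n_z}\to U$, a $C^1$ barrier $\phi$, a continuous model $f_z$ of the latent closed loop, and a rate $\alpha>0$. Write $F(x)=f(x,\pi(E(x)))$ for the closed loop, $\bar\phi=\phi\circ E$ for the lift, and $\mathcal C=\{\bar\phi\ge0\}$ for the certified set. Following [2], [3], set
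$$L=\sup_{E(\mathcal C)}|\nabla\phi|,\qquad \gamma=\sup_{\mathcal C}|\partial E\,F-f_z\circ E|,\qquad \sigma_\gamma=L\gamma/\alpha .$$
Given a reachable set $R\subseteq\mathcal C$ and a reference state $x_z\in R$ on each reachable fiber, the uniform fiber defect is $\bar D=\sup_{x\in R}\,(h(x_{E(x)})-h(x))$.

**Definition 1 (Filter with tolerance $\epsilon$).** A latent design is a *filter with tolerance* $\epsilon\ge0$ if

1. $h-\epsilon\le\bar\phi\le h$ on $\mathbb R^n$, and
2. $\nabla\phi\cdot f_z+\alpha\phi>L\gamma$ on $E(\mathcal C)$.

The least $n_z$ for which one exists is $n^*(\epsilon)$.

The first condition makes $\phi$ a certificate in the sense of [3] and prevents it from being vacuous. It gives $\{h\ge\epsilon\}\subseteq\mathcal C\subseteq S$, and $\bar D\le\epsilon$ for all reachable sets and references.

The second condition is the strict barrier inequality with the model-error margin built in, as in [3, Remark 1]. It gives $\nabla\bar\phi\cdot F>0$ on $\{\bar\phi=0\}$. Hence $\mathcal C$ is a compact $C^1$ domain that remains forward invariant under small disturbances.

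The identity encoder, with $\phi=h$, an inward policy, the exact model and a large rate, shows that $n^*(0)\le n$.

### B. A motivating example

Take the single integrator $\dot x=u$ with $|u|<1$, and the ball $h=1-|x|^2$. Antipodal boundary points need different inputs, and a constant input is inward on only one hemisphere. On a corrugated boundary, however, a ridge can have a face on which that input is inward, even in the wrong hemisphere. A network of such faces cuts the boundary into small cells. Each cell needs only one path of inputs, and finitely many paths fit on one curve. This plan meets a degree obstruction, which a handle can remove. Table I summarizes the outcome.

*Table I. Least latent dimension.*

| Plant and safe set | Tolerance | $n^*(\epsilon)$ |
|---|---|---|
| Any with (A1), (A2) and $n\ne3$ | $\epsilon>0$ | at most $2$ |
| Integrator, ball, $n\ge4$ | $0<\epsilon<1$ | $2$ |
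| Integrator, ball, $n\ge2$ | $\epsilon=0$ | $n$ |
| Integrator, $n=3$, boundary of genus $\ge2$ | small $\epsilon$ | $3$ |

## III. Impossibility of Compression

In this section the plant is the single integrator with $n\ge2$. It satisfies (A1) and (A2) whenever $S$ is compact and $0$ is a regular value of $h$.

### A. Topological obstructions

Part (ii) below adapts the perturbation argument of [7], [8] to a bottleneck.

**Proposition 1 (Lower bounds).** *Consider a filter with tolerance $\epsilon<\max h$.*

*(i) It has $n_z\ge2$.*

*(ii) If $n_z<n$, every component of $\partial\mathcal C$ bounds a compact domain of Euler characteristic zero. In particular $n^*(0)=n$ for the ball.*

*(iii) If $n=3$ and $\partial S$ is connected of genus at least two, then $n^*(\epsilon)=3$ for all sufficiently small $\epsilon$.*

*Proof.* (i) Suppose $n_z=1$. At each $x\in\partial\mathcal C$ we have $\phi'(E(x))\neq0$, so $E(x)$ is an isolated zero of $\phi$. Thus $E$, and with it $F$, is constant on each component of $\partial\mathcal C$. A constant field has zero flux through a closed hypersurface, which contradicts inwardness.

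(ii) A component $\Sigma$ bounds a compact domain $\Omega$, and $F$ is transverse to $\Sigma$. The values of $F$ lie in $\pi(\mathbb R^{n_z})$, which has measure zero. For a small vector $d$ outside this set, $F-d$ is transverse to $\Sigma$ and has no zero. The Poincaré–Hopf theorem gives $\chi(\Omega)=0$. For $\epsilon=0$ we have $\mathcal C=S$, and a ball has $\chi=1$.

(iii) For small $\epsilon>0$ the set $\{0\le h\le2\epsilon\}$ is a product collar of $\partial S$. Its intersection with $\mathcal C$ is a cobordism from $\partial\mathcal C$ to $\{h=2\epsilon\}$. So some component $\Sigma$ of $\partial\mathcal C$ projects to $\partial S$ with nonzero degree. Such a map is injective on rational cohomology, so $\Sigma$ has genus at least two. Then $\chi(\Omega)=\chi(\Sigma)/2<0$, and (ii) excludes $n_z<3$. ∎

### B. The cost in gain

Let $\nu$ be the inward unit normal of $\partial\mathcal C$. The *inward speed* $v_{\min}=\min_{\partial\mathcal C}\nu\cdot F$ is the size of the largest additive disturbance under which $\mathcal C$ stays invariant.

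**Proposition 2 (Gain bound).** *Let $h=1-|x|^2$. If a filter has tolerance $0<\epsilon<1$ and $n_z<n$, then the Lipschitz constant $\Lambda$ of $\pi\circ E$ on $S$ satisfies $\Lambda\ge v_{\min}/\epsilon$.*

*Proof.* Take $d_j\to0$ outside $\pi(\mathbb R^{n_z})$. By Brouwer's theorem $(F-d_j)/|F-d_j|$ has a fixed point in $S$, necessarily of norm one. In the limit we obtain a unit vector $x$ with $F(x)=tx$ and $t\ge0$.

Let $x'$ be the outermost point of $\mathcal C$ on the ray through $x$. Then $|x-x'|\le\epsilon$ and $\nu(x')\cdot x\le0$. Hence
$$v_{\min}\le\nu(x')\cdot F(x')\le\nu(x')\cdot F(x)+\Lambda\epsilon\le\Lambda\epsilon.\qquad∎$$

## IV. Compression Guarantees

**Theorem 1 (Two coordinates suffice).** *Assume (A1), (A2) and $n\ne3$. For every $\epsilon>0$ there is a smooth filter with tolerance $\epsilon$ and $n_z\le2$ for which $\gamma$, $\sigma_\gamma$ and $\bar D$ are at most $\epsilon$. For $n\ge4$ one can take $\phi(z)=z_1$ and a policy that depends on $z_2$ alone.*

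The identity encoder covers $n\le2$, so let $n\ge4$. Shrink $U$ to a bounded open convex set whose closure lies in the original one and for which (A1) still holds. By compactness, the conditions of (A2) then hold at every equilibrium in $V\times U$, for some open neighborhood $V$ of $\partial S$. These equilibria form an $m$-dimensional manifold $\mathcal E$.

Let $g$ be a strict barrier with zero set $M\subset V$. By Sard's theorem, subtracting an arbitrarily small positive constant makes $0$ a regular value of $g$ on $\mathcal E$. Then

**(T)** $0$ is a regular value of $f$ on $M\times U$, and its preimage has dimension $m-1$.

The proof passes through the following property.

**Definition 2 (Unobstructed barrier).** A strict barrier $g$ is *unobstructed* if there is a continuous homotopy $H_t:\{g=0\}\to U$, from an inward feedback $H_0$ to a constant $H_1\equiv u_0$, such that $f(x,H_t(x))$ never vanishes.

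Sections IV-A and IV-B show that one scalar can steer an unobstructed barrier after a small perturbation. Section IV-C makes the barrier unobstructed, and Section IV-D builds the filter.

### A. Corrugating the barrier

Say that $W$ *shields* $K$ at scale $\rho$ if every connected set that meets $K$ and misses $W$ has diameter less than $\rho$. At a fixed scale this relation is transitive.

**Lemma 1 (Walls).** *Let $K$ be a compact subset of an open set $O$, and let $X$ be a continuous, nowhere zero vector field on $O$. Let $\mathcal K(x)$ be the set of unit vectors within a fixed acute angle of $X(x)$. For all $\rho,\Lambda>0$ there are $w\in C_c^\infty(O)$ with $|w|\le\rho$ and a compact $W\subset O$ shielding $K$ at scale $\rho$, such that for $v\in\mathcal K(x)$,*
$$\nabla w(x)\cdot v\ge-\rho\ \text{ on } O,\qquad \nabla w(x)\cdot v\ge\Lambda\ \text{ on } W.$$

*Proof.* The linear functionals that are positive on $\mathcal K(x)$ form a nonempty open set, so they contain a basis. We can therefore cover $K$ by finitely many open balls $B_a$ with the following data. Each ball has a cutoff $\kappa_a\ge0$, supported in $O$ and equal to $1$ on $\bar B_a$. It also has a basis $\ell_{a1},\dots,\ell_{an}$ with $\ell_{ai}\ge1$ on $\mathcal K(x)$ for $x\in\operatorname{supp}\kappa_a$. Put
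$$W=\bigcup_{a,i}\{x\in\bar B_a:\ell_{ai}(x)\in\eta\mathbb Z\}.$$
For small $\eta$, each point of $K\setminus W$ lies in an open grid parallelepiped of diameter less than $\rho$ whose boundary is in $W$. So $W$ shields $K$.

Choose a smooth $\eta$-periodic sawtooth $\omega$ with $|\omega|\le\delta$, $\omega'\ge-\delta$ and $\omega'(0)=\Lambda+\rho$. Set $w=\sum_{a,i}\kappa_a\,\omega\circ\ell_{ai}$. Then
$$\nabla w\cdot v=\sum_{a,i}\kappa_a\,\omega'(\ell_{ai}(x))\,\ell_{ai}(v)+O(\delta).$$
Every term is at least $-O(\delta)$, and on $W$ some term is at least $\Lambda+\rho$. Take $\delta$ small. ∎

Placing walls inside walls lets the velocity turn through any angle.

**Lemma 2 (Corrugation).** *Let $g$ be a strict barrier with zero set $M$. Let $X_t$, $t\in[0,1]$, be a continuous family of nowhere zero fields on a neighborhood of $M$, with $\nabla g\cdot X_0>0$ on $M$. There are an angle $\theta>0$ and a compact neighborhood $N$ of $M$ inside the given one such that, for every $\rho>0$, there exist*

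- *a smooth $g'$ with $|g'-g|\le\rho$, with $g'-g$ compactly supported, and with zero set in $\operatorname{int}N$,*
- *finitely many disjoint compact cells in $N$, each of diameter less than $\rho$,*
- *a continuous $\lambda:N\to[0,1]$ that equals $1$ outside the cells,*

*such that $\nabla g'(x)\cdot v>0$ for all $x\in N$ and all $v\ne 0$ within angle $\theta$ of $X_{\lambda(x)}(x)$.*

*Proof.* Choose a bounded open $O_0\supset M$, with closure in the given neighborhood, and an acute angle $2\theta$, such that on $\bar O_0$ the function $g$ increases along all vectors within $2\theta$ of $X_0$. Fix a compact neighborhood $N\subset O_0$ of $M$. Choose $0=t_0<\dots<t_J=1$ so that, for each $x\in\bar O_0$, the values of $X_t(x)$ on one subinterval are within angle $\theta$ of each other. Let $\mathcal K_j(x)$ be the unit vectors within $2\theta$ of $X_{t_j}(x)$.

Start from $g_0=g$ and $W_0=N$. Suppose that $W_j\subset O_j$ and that $g_j$ increases along $\mathcal K_j$ on $\bar O_j$. Apply Lemma 1 to $W_j$, $O_j$ and $\mathcal K_{j+1}$, with a small first parameter and a large second one. We obtain $g_{j+1}=g_j+w$ and a compact $W_{j+1}\subset O_j$ such that

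- $g_{j+1}$ increases along $\mathcal K_j\cap\mathcal K_{j+1}$ on $O_j$,
- $g_{j+1}$ increases along $\mathcal K_{j+1}$ on $W_{j+1}$,
- $W_{j+1}$ shields $W_j$ at scale $\rho$, and $|w|\le\rho/J$.

Choose an open $O_{j+1}\supset W_{j+1}$ with $\bar O_{j+1}\subset O_j$ such that the second property holds on $\bar O_{j+1}$.

Set $g'=g_J$. If the corrections are small enough, its zeros lie in $\operatorname{int}N$. By Urysohn's lemma there is a continuous $\lambda$ that equals $1$ on $\bar O_J$ and has values in $[t_j,t_{j+1}]$ on $O_j\setminus O_{j+1}$. On the latter set $\nabla g'=\nabla g_{j+1}$, and every unit vector within $\theta$ of $X_\lambda$ lies in $\mathcal K_j\cap\mathcal K_{j+1}$. On $O_J$ it lies in $\mathcal K_J$. This proves the inequality.

Finally, $W_J$ shields $N$, so the components of the compact set $N\setminus O_J$ have diameter less than $\rho$. Each component has a relatively open and closed neighborhood with the same bound. A finite subcover, made disjoint, gives the cells. ∎

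The angle $\theta$ does not depend on $\rho$. This is what allows us to freeze the homotopy on each cell.

### B. One steering coordinate

**Lemma 3 (Scalar steering).** *Let $g$ be an unobstructed strict barrier with zero set in $V$. Arbitrarily close to $g$ in the uniform norm there is a strict barrier with an inward feedback of the form $c(s(x))$. Here $s:\mathbb R^n\to[0,\infty)$ is smooth, and $c:\mathbb R\to U$ is a smooth curve that is constant on $(-\infty,0]$.*

*Proof. Step 1: finitely many paths.* Extend $H_t$ to a neighborhood of $\{g=0\}$ in $V$, and apply Lemma 2 to $X_t=f(\cdot,H_t)$. We obtain $g_1$, $N$, $\lambda$ and cells $C_1,\dots,C_J$. If there are no cells, the constant $u_0$ is inward and we are done.

Otherwise pick $x_i\in C_i$ and set $p_i(t)=H_{1-t}(x_i)$, a path that starts at $u_0$. Define the continuous feedback
$$k_1=p_i(1-\lambda)\ \text{ on } C_i,\qquad k_1=u_0\ \text{ elsewhere on } N.$$
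As $\rho\to0$, the velocity $f(x,k_1(x))$ approaches $X_{\lambda(x)}(x)$ uniformly, and $|X_t|$ is bounded below. Since $\theta$ is fixed, $k_1$ is inward for $g_1$ on $N$ when $\rho$ is small.

Arrange (T) for $M_1=\{g_1=0\}$. Replace each $p_i$ by a smooth approximation with the same starting point, and add $t\,d_i$ for a small generic $d_i\in\mathbb R^m$. The feedback $k_1$ remains inward. The map $(x,t)\mapsto f(x,p_i(t))$ on $M_1\times[0,1]$ has no zero at $t=0$, and by parametric transversality its zeros are nondegenerate. Hence
$$\Gamma=\{x\in M_1: f(x,p_i(t))=0\text{ for some } i,t\}$$
is finite.

*Step 2: one curve.* Let $c$ run out and back along the paths in turn:
$$c(2i+t)=c(2i+2-t)=p_i(t),\qquad t\in[0,1],$$
with $c=u_0$ outside $[2,2J+2]$. To pass from the parameter range of one path to that of the next, we must traverse the whole path on a separating wall.

Choose a continuous $\zeta:\mathbb R^n\to[1,J]$ that equals $i$ near $C_i$ and equals $1$ near each point of $\Gamma$ outside the cells. Let $b:\mathbb R\to[0,1]$ be continuous and $1$-periodic, with $b(0)=0$ and $b=1$ on $[\frac14,\frac34]$. On $N$ define
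$$H'_t=\begin{cases}k_1,&\zeta\in\mathbb Z,\\ p_i(t\,b(\zeta)),& i<\zeta<i+1.\end{cases}$$
This homotopy is continuous and starts at $k_1$. Its closed loops have no zero on $M_1$, because $k_1$ is inward and $\zeta$ is an integer on $\Gamma$.

Apply Lemma 2 again, with new cells on which $\zeta$ varies by less than $\frac14$. We obtain $g_2$, $N_2\subset N$ and $\lambda_2$ such that $H'_{\lambda_2(x)}(x)$ is inward for $g_2$ on $N_2$. Put $\mu=\lambda_2\,b(\zeta)$. Let $\zeta^*(x)$ be the minimum of $\zeta$ on the new cell containing $x$, or $\zeta(x)$ if there is no such cell. On $N_2$ define
$$s=\begin{cases}2i+1-\lambda,&\zeta=i,\\ 2i+\mu,& i<\zeta<i+1,\ \ \zeta^*<i+\frac12,\\ 2i+2-\mu,& i<\zeta<i+1,\ \ \zeta^*\ge i+\frac12.\end{cases}$$
Then $c(s(x))=H'_{\lambda_2(x)}(x)$.

To check that $s$ is continuous, consider a point with $i<\zeta<i+1$. At least one of three cases applies.

- If $\mu=1$, both formulas tend to $2i+1$.
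- If $\lambda_2<1$, a relative neighborhood lies in one new cell, so $\zeta^*$ is locally constant.
- If $b(\zeta)<1$, then $\zeta$ is within $\frac14$ of an integer. Since $|\zeta^*-\zeta|<\frac14$, one formula applies throughout a neighborhood.

The last case also shows that $s\to2i$ as $\zeta\to i$ from either side. This matches the first formula, since such limit points lie outside the old cells, where $\lambda=1$.

Inwardness on $\{g_2=0\}$ is an open condition, so we can extend $s$ and smooth both $s$ and $c$. ∎

### C. Attaching handles

We need handles of both signs. The following lemma supplies them, and it is the only place where $n\ge4$ is used.

Recall that a controllable pair with independent inputs is feedback equivalent to a union of integrator chains, its Brunovský form [14]. Let $T$ be spanned by the first coordinate direction of each chain.

**Lemma 4 (Both signs).** *Let $(A_0,B_0)$ consist of $p\ge1$ chains of total length at least three. For either sign there are a matrix $K$ and a polynomial $Q$, with $Q(0)=0$ and $\nabla Q(0)=0$, such that*

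*(a) $\nabla Q(y)\cdot(A_0+B_0K)y\ge c_0|y|^2$ near $0$, for some $c_0>0$,*

*(b) $Q|_T$ has no critical point except $0$ and takes both signs arbitrarily near $0$,*

*(c) the derivative at $0$ of $B_0^\top\nabla Q|_T:T\to\mathbb R^p$ has determinant of the given sign.*

*Proof.* Consider one chain $\dot y_1=y_2,\dots,\dot y_j=v$. Call a quadratic form $Q$ admissible if some linear feedback makes $\dot Q$ positive definite. Write $a=Q(e_1)$ and $b=\frac12\partial_jQ(e_1)$. For $j=1$ every nonzero form is admissible, and $a=b$.

Let $Q'$ be admissible for length $j$, with data $a',b'$ and feedback $K'$. Put $\kappa=K'e_1$. At $e_1$ we have $\dot Q'=2b'\kappa$, so $b'\kappa>0$. We now backstep. For $t\ne0$ set
$$Q=Q'+te^2,\qquad e=y_{j+1}-K'y.$$
The new input can impose $2t\dot e=e-\partial_jQ'$, which makes $\dot Q$ the old positive form plus $e^2$. So $Q$ is admissible, with
$$a=a'+t\kappa^2,\qquad b=-t\kappa.$$
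Small $t$ realizes all four sign patterns of $(a,b)$ at every length from two on. The choice $t=-a'/\kappa^2$ gives $a=0$ and $b=a'/\kappa$, which can have either sign at every length from three on.

If $p=1$, take $a=0$ and add $y_1^3$ to $Q$. If $p\ge2$, sum admissible forms over the chains. Then $Q|_T$ is diagonal with entries $a_i$, and the determinant in (c) is $\prod2b_i$. We need nonzero $a_i$ of both signs and a prescribed sign of $\prod b_i$. If some chain has length at least two, its $b_i$ is free. Otherwise $p\ge3$, and we take $a_1>0>a_2$ and choose $a_3=b_3$ freely. ∎

We also use Hopf's extension theorem [13, Ch. 3]. For $m\ge2$, a map from the boundary of a compact, connected, oriented $m$-manifold to $\mathbb R^m\setminus\{0\}$ extends over the manifold if and only if it has degree zero.

**Lemma 5 (Handles).** *Let $n\ge4$ and $m\ge2$. Every strict barrier $g$ with zero set in $V$ can be uniformly approximated by unobstructed strict barriers with zero set in $V$.*

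*Proof. Step 1: finitely many obstructions.* Arrange (T) for $M=\{g=0\}$, and let $k$ be a smooth inward feedback. Put $H_t=(1-t)k+tu_0$. By (T) and parametric transversality, for almost every $u_0\in U$ the zeros of $f(x,H_t(x))$ on $M\times[0,1]$ are finite in number, nondegenerate, and have $0<t<1$. They occur at distinct states, since this map is affine in $t$. We remove them one at a time by local changes.

Let $(x_*,u_*)$ be the equilibrium at one such zero, with linearization $(A,B)$, and let $\ell=dg(x_*)$. For $\mu\in\mathbb C$ set
$$\mathcal V_\mu=\{x\in\mathbb C^n:(A-\mu)x\in\operatorname{im}B\}.$$
In Brunovský coordinates, $\mathcal V_\mu$ is spanned by one vector $(1,\mu,\mu^2,\dots)$ on each of the $m$ chains. So $\ell$ annihilates $\mathcal V_\mu$ exactly when $\mu$ is a common root of $m$ polynomials whose coefficients are the entries of $\ell$. Since $m\ge2$, a generic $\ell$ gives no common root.

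We arrange this by a $C^1$-small change of $g$ near $x_*$ that keeps $g(x_*)=0$. By nondegeneracy, the zeros of the homotopy are unchanged.

*Step 2: coordinates.* Near $x_*$ let $u_e=-G^+f_0$, with $G^+$ the pseudoinverse. Then $f(x,u)=0$ exactly when $u=u_e(x)$ and $x$ lies on an $m$-dimensional manifold $Z$. Its tangent space at $x_*$ is the real part of $\mathcal V_0$, so $Z$ is transverse to $M$. Choose coordinates $(\xi,y)\in\mathbb R\times\mathbb R^{n-1}$, centered at $x_*$, in which $\xi=g$ and $Z=\mathbb R\times T$ for a linear subspace $T$.

Choose a smooth invertible matrix $\Theta(x)$ with zeroth column $k-u_e$, such that the columns $G_0,\dots,G_{m-1}$ of $G\Theta$ satisfy
$$d\xi(G_0)>0,\qquad d\xi(G_i)=0\quad(i\ge1).$$
Write $u=u_e+\Theta v$ and solve $\dot\xi=0$ for $v_0$. The solution is a function of $x$ that vanishes on $Z$. What remains is a system in $y$ with inputs $v_1,\dots,v_{m-1}$, whose drift vanishes on $Z$.

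Its linearization $(A_0,B_0)$ at the origin has independent inputs, and
$$\{y:(A_0-\mu)y\in\operatorname{im}B_0\}=\mathcal V_\mu\cap\ker\ell.$$
This space has dimension $m-1$ for every $\mu$, so $(A_0,B_0)$ is controllable by the Hautus test [14]. At $\mu=0$ its real part contains $T$ and has the same dimension, so it equals $T$. After linear changes of $y$ and of the inputs, $T$ is therefore the subspace of Lemma 4.

Take $Q$ and $K$ from that lemma, with the sign to be chosen in Step 4. Let $\hat k$ be the resulting feedback, which keeps $\xi$ constant. Under it,
$$\dot y=(A_0+B_0K)y+O\bigl(|y|(|\xi|+|y|)\bigr).$$
Choose a box $P=\{|\xi|\le r,\ |y|\le r\}\subset V$ that contains no other obstruction and on which, for both signs:

- $k$ is inward for $g$, and $u_e$ and $\hat k$ take values in $U$,
- $\dot Q\ge\frac12c_0|y|^2$ under $\hat k$,
- $\Theta^{-1}(u_0-u_e)$ has negative zeroth component.

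The last condition holds at $x_*$ because $u_*$ lies between $k(x_*)$ and $u_0$.

*Step 3: the handle.* Let $\kappa$ be a cutoff supported in $\operatorname{int}P$ and equal to $1$ near the box of half the size. Let $\beta(y)$ be a cutoff supported in $\{|y|<r/2\}$ and equal to $1$ near $0$. Let $\omega\in C_c^\infty(-1,1)$ be such that $t-\omega(t)$ has exactly three zeros, all simple, with the middle one at $0$. Define
$$g'=g+\eta\,\kappa\,Q(y)-\delta\,\omega(\xi/\delta)\,\beta(y),\qquad P'=\{|\xi|\le\delta,\ |y|\le r/2\}.$$
Choose first $\eta$ and then $\delta$ small. Since $\nabla\beta$ vanishes near $y=0$, we obtain three properties.

1. On $P\setminus P'$, the function $g'$ increases along $f(x,k(x))$, $G_0$ and $\partial_\xi$.
2. On $P'\cap\{y\ne0\}$, it increases under $\hat k$, and $g'|_Z$ has no critical point there.
3. On $P'\cap\{y=0\}$, we have $dg'=(1-\omega'(\xi/\delta))\,d\xi$, and $g'$ has three simple zeros.

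At these three zeros a small multiple of $\pm G_0$ is an available inward velocity. So $g'$ is a strict barrier, and it has a smooth inward feedback $k'$ that equals $k$ near $\partial P$ and outside $P$.

Let $Y=\{g'=0\}\cap Z\cap P$. By properties 1–3, $Y$ is a compact $(m-1)$-manifold. Its boundary is the sphere $\{\xi=0,\ y\in T,\ |y|=r\}$.

We claim that $Y$ is connected. A component without boundary would enclose a region of $Z\cap P$ in which $g'|_Z$ has a local extremum. But the critical points of $g'|_Z$ lie on $P'\cap\{y=0\}$, and by Lemma 4(b) none is an extremum. So every component meets $\partial Y$. For $m\ge3$ this boundary is connected, and for $m=2$ it consists of the two ends of one arc. The claim follows.

*Step 4: the degree.* Orient $Y$ as the boundary of $\{g'\ge0\}$ in $Z$, and set
$$\Psi(x,t)=\Theta^{-1}\bigl((1-t)k'+tu_0-u_e\bigr).$$
This map has no zero on $\partial(Y\times[0,1])$. Let $d'$ be its degree there. For the original disc $M\cap Z\cap P$ and the feedback $k$, the corresponding degree is $d=\pm1$, because there is exactly one nondegenerate zero inside.

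Count the preimages of a generic ray with positive zeroth component. The top faces contribute nothing, and the side faces agree. On the original bottom face the map is the constant $e_0$, the zeroth basis vector. Hence $d'-d$ is, up to a fixed sign, the degree of $v'=\Psi(\cdot,0)$ on $Y$ relative to its boundary value $e_0$.

Put $\Xi=(dg'(G_0),\dots,dg'(G_{m-1}))$. On $Y$,
$$v'\cdot\Xi=\nabla g'\cdot f(x,k'(x))>0,$$
and on $\partial Y$ the vector $\Xi$ is a positive multiple of $e_0$. So $v'$ and $\Xi$ have the same relative degree. We compute it from the preimages of the ray through $-e_0$.

Property 1 excludes points outside $P'$. Property 2 excludes $y\ne0$, because on $Z$ the velocity under $\hat k$ is a combination of $G_1,\dots,G_{m-1}$. Property 3 leaves only the origin.

There $Y$ is tangent to $T$, with an orientation that does not depend on $Q$. The derivative of $(\Xi_1,\dots,\Xi_{m-1})$ along $Y$ is $\eta$ times the matrix in Lemma 4(c). Thus $d'-d=\pm1$, with a sign that we can choose. We choose it so that $d'=0$.

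*Step 5: the homotopy.* By Hopf's theorem, the boundary values of $\Psi$ extend to a nowhere zero map $\tilde\Psi$ on $Y\times[0,1]$. Shrinking $\tilde\Psi$ by a positive factor away from the boundary, we ensure that $u_e+\Theta\tilde\Psi$ takes values in $U$.

Use this homotopy on $Y$. Use $H_t$ on $\partial P$ and outside $P$, and use $k'$ and $u_0$ at $t=0$ and $t=1$. Since $U$ is convex, Tietze's theorem extends these data to $\{g'=0\}\times[0,1]$. No zero is created, because $f$ cannot vanish at a state of $P\setminus Z$.

Treating every obstruction in its own box, with the boxes disjoint, proves the lemma. ∎

### D. The two margins

*Proof of Theorem 1.* We may take $\epsilon$ so small that $h-\epsilon/2$ is a strict barrier with zero set in $V$. Put $\rho=\epsilon/10$.

For $m\ge2$, Lemmas 5 and 3 give a strict barrier $g$ within $\rho$ of $h-\epsilon/2$, and an inward feedback $c\circ s$ as in Lemma 3. For $m=1$, take $g=h-\epsilon/2$. The same form is then obtained by letting $s$ be an inward feedback plus a constant.

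Let $\tau$ be the signed flow time from $\{g=0\}$ under $f(x,c(s(x)))$. It is smooth on a collar $\{|\tau|<2a\}$, chosen so thin that $|g|<\rho$ on it and $g$ has the sign of $\tau$. We need two profile functions.

- Let $\psi$ be smooth and odd, with $\psi'>0$ on $(-a,a)$ and $\psi=\rho$ on $[a,\infty)$. Extend $\psi(\tau)$ beyond the collar by $\rho\operatorname{sign}g$.
- Let $\varphi$ be smooth and nondecreasing, with zero set $[-2\rho,2\rho]$ and $|\varphi(t)-t|\le3\rho$.

The first latent coordinate is
$$z_1=\psi(\tau)+\varphi(g).$$
It has the sign of $g$ and satisfies $|z_1-g|\le4\rho$. Hence $h-\epsilon\le z_1\le h$.

The second coordinate steers near the boundary and records $\dot z_1$ in the interior. Let $q=\nabla(\varphi\circ g)\cdot f(x,c(0))$ and $\bar q=\max_Sq$. Take a cutoff $\kappa_1$ supported in the collar and equal to $1$ for $|\tau|\le a$. Take a cutoff $\kappa_2$ equal to $0$ for $|g|\le\rho$ and to $1$ for $|g|\ge2\rho$. Set
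$$\tilde s=\kappa_1s+\kappa_2\,(q-\bar q),$$
and close the loop with $u=c(\tilde s)$. On $\mathcal C=\{z_1\ge0\}$ there are three cases.

- If $z_1<\rho$, then $\tilde s=s$ and $\dot z_1=\psi'(\psi^{-1}(z_1))>0$.
- If $z_1=\rho$, then $\nabla z_1=0$ and $\dot z_1=0$.
- If $z_1>\rho$, then $\tilde s=q-\bar q\le0$, so $u=c(0)$ and $\dot z_1=\tilde s+\bar q$.

Thus $\dot z_1=\Phi(z_1,\tilde s)$ on $\mathcal C$ for some function $\Phi$. It is continuous, since a continuous map on a compact set is a quotient map onto its image.

Because $\dot z_1>0$ where $z_1=0$, there is $\alpha\ge1$ with $\mu:=\min_{\mathcal C}(\dot z_1+\alpha z_1)>0$. Fix $0<\gamma_0<\min\{\epsilon,\mu/2\}$. Choose a polynomial $\tilde\Phi$ within $\gamma_0/2$ of $\Phi$, and $\eta>0$ with $\eta\,|\dot{\tilde s}|\le\gamma_0/2$ on $\mathcal C$. Define
$$E=(z_1,\eta\tilde s),\qquad \phi(z)=z_1,\qquad \pi(z)=c(z_2/\eta),\qquad f_z(z)=\bigl(\tilde\Phi(z_1,z_2/\eta),\,0\bigr).$$
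Then $L=1$ and $\sigma_\gamma\le\gamma\le\gamma_0<\epsilon$. On $E(\mathcal C)$,
$$\nabla\phi\cdot f_z+\alpha\phi\ge\mu-\gamma_0>L\gamma.$$
Both conditions of Definition 1 hold, and the first gives $\bar D\le\epsilon$. ∎

**Remark 1.** Invariance of $\mathcal C$ depends only on the input near $z_1=0$. A nominal input can therefore pass unchanged wherever $z_1\ge\epsilon$, and in particular wherever $h\ge2\epsilon$.

**Remark 2.** The tolerance bounds the defect but is not equal to it. Appending a small multiple of $h$ as a third coordinate gives $\bar D=0$ with the same barrier. What Proposition 1(ii) excludes below full dimension is zero defect together with exact calibration on the whole ball.

## V. Examples

### A. Plants covered by the theorem

Take $\dot x=x+u$ with $|u|<2$ on the unit ball. Every direction expands, so every linear encoder with $n_z<n$ hides an unstable mode, which is the failure identified in [3]. An exact certificate needs $n_z=n$ even for nonlinear encoders. Otherwise the Borsuk–Ulam theorem gives antipodal boundary points with the same input, and that input cannot be inward at both. Yet for $n\ge4$ two coordinates suffice at every positive tolerance.

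A fully actuated mechanical system on a Euclidean configuration space has even state dimension and satisfies (A2). Theorem 1 therefore applies to each of its strict barriers, for any number of joints.

### B. Plants without controllability

Let $h_0$ define a genus-two safe set in $\mathbb R^3$, and consider
$$\dot x=u\in\mathbb R^3,\qquad \dot y=-y\in\mathbb R^{n-3},\qquad h=h_0(x)-|y|^2.$$
This plant is stabilizable, has independent inputs and satisfies (A1). A filter for it restricts to a filter on the invariant subspace $y=0$. By Proposition 1(iii), two coordinates fail at small tolerance, in every dimension $n\ge4$.

If (A2) is dropped entirely, no dimension-free bound holds. Take $\dot x=(x\cdot u)\,x$ with $|u|<1$ on the unit ball, and let $\epsilon<1$. The closed loop is radial, so each ray from the origin crosses $\partial\mathcal C$ transversally. The outermost crossing thus depends continuously on the direction $e$, and the input there satisfies $e\cdot u<0$. If $n_z<n$, the Borsuk–Ulam theorem gives two opposite directions with the same input, a contradiction. Hence $n^*(\epsilon)=n$.

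## VI. Conclusion

Under (A1) and (A2), and outside state dimension three, the two transfer margins can be made arbitrarily small with two latent coordinates. For the integrator on a ball with $n\ge4$, the least latent dimension drops from $n$ to $2$ as soon as the tolerance is positive.

The result has limits. It is an existence theorem for encoders built from a known plant, and we do not claim that training finds them. The rate $\alpha$ and the Lipschitz constants depend on $\epsilon$. The residual of the second coordinate is made small by rescaling, which the definition of $\gamma$ permits, although the residual seen by the barrier is small without it. We have not proved an upper bound that matches Proposition 2, and we have not classified the three-dimensional plants that admit two coordinates.

Small margins alone therefore do not show that a representation is adequate in practice. Proposition 2 indicates that the gain of the deployed feedback should be reported with them.
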